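# Treewidth and the integrality gap of multicommodity routing with scheduled services

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the integrality gap of the time-space formulation for routing unsplittable commodities with time windows on scheduled, capacitated services. The gap is measured on the savings over direct trucking. Suppose that the network has $n$ seaports and treewidth $\omega$, that savings do not depend on the route, and that no volume exceeds half of the smallest capacity. Then the gap is $O(\omega\log^3 n)$ for every timetable, independently of the horizon and of the numbers of services and commodities. Conversely, every graph of treewidth $\omega$ supports such an instance with gap $\omega^{\Omega(1)}$. The upper bound is constructive. With transportation and stocking costs, it holds for the savings earned on routes with a constant relative margin, provided that volumes are a sufficiently small constant fraction of capacities, stocking for a whole time window costs at most a constant times trucking, and cycles do not pay.

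**Keywords** Intermodal routing · Scheduled services · Time-space networks · Integrality gap · Treewidth

## 1 Introduction

An operator who holds space on ships or trains must fit its shipments into a timetable that it does not control. Ayar and Yaman [3] formalized this task as the *Intermodal Multicommodity Routing Problem with Scheduled Services (IMR-S)*. Each commodity travels within its time window, either directly by truck or unsplit along a sequence of capacitated services. They proved that the problem is NP-hard. They also showed that the linear relaxation of a time-space formulation attains the Lagrangian bound and dominates their other formulations. Its duality gaps were small in their experiments.

In this paper, we ask when this relaxation is guaranteed to be strong. We measure a solution by its savings over direct trucking. The answer is governed by the treewidth $\omega$ of the physical network on the $n$ seaports. This parameter is small for corridors, rings, and trunk lines with feeders.

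Consider first the *throughput case*, in which the saving of a commodity does not depend on its route. If no volume exceeds half of the smallest capacity, we prove that the integrality gap is $O(\omega\log^3 n)$. In acyclic networks and trees, it suffices that no volume exceeds the smallest capacity. Services may be irregular, may have different capacities, and may overtake one another. Given a tree decomposition, the proof yields a deterministic polynomial-time algorithm. Theorem 1 also covers transportation and stocking costs, under explicit conditions on margins, stocking rates and volumes.

We then show that every graph of treewidth $\omega$ supports a throughput instance with gap $\omega^{\Omega(1)}$, for any fixed lower bound on the ratio of capacities to volumes (Theorem 2). Thus, in the throughput case with volumes at most half of the smallest capacity, *a family of networks has a polylogarithmic gap for all timetables if and only if it has polylogarithmic treewidth*. In particular, planarity is not enough.

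Below, we review work on scheduled routing and then on disjoint paths.

Chang [5] and Moccia et al. [17] give Lagrangian and column generation heuristics for related intermodal problems. Worst-case guarantees are known in packet scheduling, where every link is available at every time step. Adler et al. [1, 2] obtain logarithmic approximations on lines and trees. Räcke and Rosén [18] obtain the ratio $O(\log^* n)$ on lines. Even et al. [11] obtain a constant ratio on lines without hard deadlines, when buffer and link capacities are comparable. Klobas et al. [13] and Kunz et al. [15] allow arbitrary timetables and study the complexity of finding temporally disjoint paths. Since a route has fewer than $n$ services, the results of Baveja and Srinivasan [4] on short paths apply to our problem. For a fixed ratio of capacities to volumes, they give bounds polynomial in $n$. We know of no earlier subpolynomial bound in this regime for arbitrary timetables, even on a line.

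The closest studies concern static graphs. For edge-disjoint paths in undirected graphs, Chekuri et al. [8] prove a gap of $O(\omega\log\omega\log n)$, and Ene et al. [10] prove $O(\omega^3)$. Kawarabayashi and Sidiropoulos [12] prove a polylogarithmic flow-cut gap for planar digraphs, using the path separators of Thorup [20]. These results do not apply to time-space networks, which are directed and can contain arbitrarily large clique minors with only two seaports.

We borrow the viewpoint of [12, 20] and treat the timeline of a seaport as a separator path. We also use three standard devices: rounding a flow through one vertex [7], counting the fractional coordinates of a basic solution [16], and grouping by volume [14]. The proof has two further ingredients. The first is an exchange that turns conflicting routes into bundles passing through one seaport at one instant, at almost unchanged cost. The second is a simultaneous rounding of all large bundles, which removes the dependence on the horizon. The lower bound of Theorem 2 combines convexity with random grouping, in the spirit of Chuzhoy et al. [9].

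The remaining sections proceed as follows. Sect. 2 defines the problem. Sect. 3 constructs the bundles, and Sect. 4 rounds them. The upper bound is proved in Sect. 5 and the lower bounds in Sect. 6. Open questions appear in Sect. 7.

## 2 Problem definition and relaxation

Here, we recall the problem in the notation of [3] and introduce our parameters. The directed multigraph $G=(N,A)$ has $n\ge2$ seaports and one arc for each service. Its underlying undirected graph has treewidth at most $\omega$, where $\omega\ge1$. Service $a$ has loading window $[e_a,l_a]$, unit cost $c_a$ and capacity $u_a$. It arrives at time $l_a+\tau_a$, where $\tau_a>0$. Waiting at seaport $i$ for the start of loading costs $p_i$ per unit of volume and time.

Commodity $k$ has volume $w_k$, release time $r_k$ and duedate $q_k$. It can be trucked directly and on time at unit cost $c_k>0$. Alternatively, it can follow a *route*: a truck connection to a seaport starting at time $r_k$, a simple path of services that respects the cutoff times $l_a$, and a truck connection that reaches the destination by time $q_k$. Some truck connections may be unavailable. Let $\mathcal P_k$ be the set of routes of $k$, and let $c(P)$ be the unit cost of route $P$, including stocking.

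All costs are nonnegative. As in [3, Sect. 5], we assume that cycles do not pay: replacing the part of a trip between two visits to a seaport by waiting there never increases its cost. This is automatic if stocking is free or $G$ is acyclic.

By path decomposition, the relaxation of the time-space model *M2* of [3] has optimal cost $\sum_k w_kc_k-Z$, where

$$
\begin{aligned}
Z=\max\quad&\sum_k\sum_{P\in\mathcal P_k}w_k\bigl(c_k-c(P)\bigr)x_P\\
\text{s.t.}\quad&\sum_{P\in\mathcal P_k}x_P\le1&&\forall k,\\
&\sum_k\sum_{P\in\mathcal P_k:\,a\in P}w_kx_P\le u_a&&\forall a\in A,\\
&x\ge0.
\end{aligned}\tag{1}
$$

As *M2* has polynomial size, an optimal $x$ with polynomial support can be computed in polynomial time. Let $Z^*$ be the integer optimum of (1). The *gap* is $Z/Z^*$.

We compare savings because the ratio of costs is unbounded for a trivial reason. Take three commodities with $w_k=c_k=1$ and one free service of capacity $3-\varepsilon$. The fractional cost is $\varepsilon$, and the integer cost is $1$.

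Let $\Lambda\ge0$ satisfy

$$p_i(q_k-r_k)\le\Lambda c_k\qquad\text{for all }i,k.\tag{2}$$

For a *margin* $\delta\in(0,1]$, let $Z_\delta(x)$ be the part of the objective value contributed by routes with

$$c(P)\le(1-\delta)c_k.\tag{3}$$

An optimal $x$ satisfies $Z_\delta(x)\ge Z-\delta\sum_kw_kc_k$. Finally, define

$$
b=\max\Bigl\{1,\Bigl\lceil\tfrac{4(1-\delta+\Lambda)}{\delta}\Bigr\rceil\Bigr\},\qquad
B=\begin{cases}b&\text{if $G$ has no directed cycle of length at least 3,}\\2b&\text{otherwise.}\end{cases}\tag{4}
$$

In the throughput case, all costs other than the $c_k$ are zero. We then take $\delta=1$ and $\Lambda=0$, so that $B\le2$ and $Z_1(x)=Z$ for optimal $x$.

## 3 Exchanges and bundles

In this section and the next, we ignore volumes and count savings per unit. Each service is divided into copies called *slots*.

A *packing* is a finite family of routes satisfying (3), with positive masses, in which each use of a service is assigned to one of its slots. The total mass on each slot and on each commodity is at most one. A route may be split into identical copies that share its mass.

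Fix a packing of total mass $X$ whose commodities satisfy $V\le c_k<2V$, and put $g=\delta V/4$.

A route consists of *legs*: an entry by truck, services, and an exit by truck. We attach times to the legs. A leg on service $a$ is boarded at the later of $e_a$ and the route's arrival at the origin seaport of $a$. The exit leg is boarded on arrival at the last seaport.

An *itinerary* for $k$ is a sequence of such legs, possibly from different routes, consisting of an entry leg of $k$, service legs, and an exit leg of $k$. Each leg must be boarded where the preceding leg arrives, and no earlier than that arrival. The cost of an itinerary is the transportation cost of its legs, plus $p_i$ times the duration of each stay at a seaport $i$ between arrival and boarding.

Every route is an itinerary of the same cost. Conversely, an itinerary is a time-feasible trip whose stocking cost can only have been overstated. Removing its cycles gives a route of no greater cost on a subset of its slots. It therefore suffices to construct itineraries.

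A tree decomposition has a bag whose removal leaves components with at most half of the vertices. Arranging this bag in a chain and recursing gives a rooted forest on $N$ with

$$h\le(\omega+1)(1+\log_2n)$$

levels, in which the ends of every service are ancestor and descendant. Each route has a unique seaport that is an ancestor of all its other seaports. We call it the *top* of the route. Routes with distinct tops of the same depth have no seaport in common.

Let route $P$ have top $v$ and arrive there at time $t_P$. A leg of $P$ is on the *in side* if it precedes $v$, and on the *out side* otherwise. For an in-side leg on service $a$, let $\gamma_P(a)$ be the cost incurred from the end of that leg until arrival at $v$. For an out-side leg, let it be the cost incurred from arrival at $v$ until that leg is boarded. Define

$$\varphi_P(a)=\gamma_P(a)-p_v\,|t_P-l_a|.$$

By (2) and (3), this number lies in $[-2\Lambda V,\,2(1-\delta)V]$. Divide this range into $b$ equal parts. By (4), each has length at most $2g$. The *label* of a service leg consists of its side and the part containing $\varphi_P(a)$. Legs keep their labels when used in itineraries. Two routes with the same top *conflict* if they use the same slot with the same label.

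**Proposition 1** *Let $P$ and $Q$ be conflicting routes with top $v$ and $t_P\le t_Q$. Their legs form an itinerary for one of their commodities that saves at least $2g$ and stays at $v$ throughout $[t_P,t_Q]$. It visits $v$ once and every other seaport at most twice.*

*Proof* Let the conflict be on service $a$. If it is on the in side, follow $Q$ through $a$, then $P$ until $v$, and then $Q$ from $v$ onward. This is an itinerary for the commodity of $Q$, with cost

$$c(Q)-\gamma_Q(a)+\gamma_P(a)+p_v(t_Q-t_P)=c(Q)+\varphi_P(a)-\varphi_Q(a).$$

If it is on the out side, follow $P$ until $v$, then $Q$ through $a$, and then the rest of $P$. This is an itinerary for the commodity of $P$, with cost

$$c(P)-\gamma_P(a)+\gamma_Q(a)+p_v(t_Q-t_P)=c(P)+\varphi_Q(a)-\varphi_P(a).$$

In either case, the cost rises by at most $2g$, while the original route saves at least $4g$. The other claims follow from the construction and the simplicity of $P$ and $Q$. □

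We apply this exchange separately for each seaport $v$. Let $X_v$ be the mass of the routes with top $v$. Sort them by $t_P$ and lay them consecutively on $[0,X_v)$, each occupying a length equal to its mass. Split routes at integer points.

An interval $[j2^i,(j+1)2^i)$ has *order* $i$. Starting from the smallest order with $2^i\ge X_v$, process the intervals in decreasing order, down to order one. For an interval $I$ with routes in both halves, choose a time $\theta_I$ such that $t_P\le\theta_I\le t_Q$ for all $P$ in the left half and $Q$ in the right half. Then repeat the following step as long as possible.

> Choose conflicting routes of positive mass, one in each half of $I$. Let $\eta$ be the smaller mass. Subtract $\eta$ from both, and give mass $\eta$ to the itinerary of Proposition 1.

Routes retain their positions as their masses decrease. Each step exhausts a route, so the procedure takes polynomial time.

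The itineraries created for $I$ form a *bundle*. All of them are at $v$ at time $\theta_I$. The routes with positive mass left in a unit interval at the end form a *remainder*, which has order zero and mass at most one. The *level* of a bundle or remainder is the pair consisting of its order and the depth of $v$.

**Proposition 2** *The following statements hold.*

1. *Twice the mass of the bundles plus the mass of the remainders equals $X$.*
2. *Together, they put mass at most one on each slot and each commodity.*
3. *Distinct bundles or remainders of the same level never use the same slot with the same label.*
4. *There are at most $2^{1-i}X$ nonempty bundles of order $i$.*

*Proof* Each step removes mass $2\eta$ and creates mass $\eta$, which proves the first statement. The new itinerary takes its commodity and its legs from the two reduced routes. It cannot use a service twice, since travel times are positive. This proves the second.

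The third is immediate for distinct tops. For the same top, the two intervals lie in opposite halves of an interval processed earlier. Afterwards, no routes of positive mass in these halves were in conflict.

Finally, the midpoint of an interval with a nonempty bundle is a positive multiple of $2^{i-1}$ below $X_v$. Summing over $v$ proves the fourth. □

## 4 Rounding the bundles

In this section, we give two rounding procedures. The first treats one level. The second treats all large bundles together, whatever their levels. A *selection* is a set of itineraries for distinct commodities, each saving at least $g$, that uses every slot at most $B$ times.

**Proposition 3** *If a level has total mass $Y$, a selection saving at least $gY$ can be found in polynomial time.*

*Proof* Process the bundles of the level one at a time. Consider a bundle with top $v$ and time $\theta$. Let $Y'$ be its mass on commodities not yet served.

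Construct a network from its legs. It has a hub representing $v$ at time $\theta$, and private nodes $o_k,d_k$ for each commodity. Each seaport $i\ne v$ has an in-side and an out-side timeline, whose consecutive event times are joined by waiting arcs at rate $p_i$. Each leg becomes an arc on its side. A leg arriving at $v$ at time $t$ enters the hub at extra cost $p_v(\theta-t)$. A leg boarded at $v$ at time $t$ leaves the hub at extra cost $p_v(t-\theta)$.

Legs with the same slot and label have the same head, and we pass them through one common arc of capacity one. For each unserved commodity, add a return arc from $d_k$ to $o_k$, with capacity one and cost $g-c_k$.

Without the return arcs, the network is acyclic, and every path from an origin to a destination contains the hub. Hence each simple directed cycle consists of one return arc and an itinerary for the corresponding commodity.

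The bundle gives a feasible circulation of cost at most $-gY'$. Compute an integral minimum cost circulation and decompose it into cycles. By optimality, each cycle has nonpositive cost, so its itinerary saves at least $g$. If there are $s'$ cycles, the total saving is at least $g(Y'+s')$.

For a remainder, take one route of an unserved commodity, if there is one. It saves at least $4g$, and $Y'\le1$, so the same estimate holds.

Suppose that $s$ commodities are served in total. The mass ignored because its commodity was already served is at most $s$. The total saving is therefore at least $g(Y-s)+gs=gY$.

By Proposition 2, each slot is used at most once with each label, and hence at most $2b$ times. Now suppose that $G$ has no directed cycle of length at least three. Every arc within a strong component then has a reverse arc, so the underlying graph of the component is a tree. If a service from $i$ to $j$ occurred on both sides of $v$, the simple paths $i,j,\dots,v$ and $v,\dots,i,j$ would lie in this tree. The first would make $j$ closer to $v$ than $i$, and the second would make it farther. Thus only $b$ labels occur on each slot. □

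The number of levels grows with the number of commodities. To avoid this dependence, we use the fact that a large bundle has many opportunities to transfer at only $n$ seaports. Put

$$M=2V(1+2\Lambda),\qquad D_0=\Bigl(\frac{384Mn}{g}\Bigr)^2=\Bigl(\frac{3072(1+2\Lambda)n}{\delta}\Bigr)^2.$$

A bundle is *large* if its mass is at least $D_0$.

**Proposition 4** *If the large bundles have total mass $Y$, a selection saving at least $gY/2$ can be found in polynomial time.*

*Proof* We break the itineraries into items, round the items, and reconnect them.

*Items.* Each service leg of each itinerary in a large bundle is an item. The exit and entry legs of the itinerary together form one more item, its *turn*. The turn departs on the out side, where and when the exit leg is boarded. It arrives on the in side, where and when the entry leg arrives. Item $e$ inherits the mass $y_e$ of its itinerary. It uses exactly one *resource*: its slot if it is a service leg, and its commodity if it is a turn.

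The base value of a service leg is $-c_a$. The base value of a turn is $c_k-g$ minus its two truck costs. If $e$ departs from $i$ at time $t$ and arrives at $j$ at time $t'$, in a bundle with time $\theta$, put

$$\operatorname{val}(e)=\operatorname{base}(e)-p_i(t-\theta)+p_j(t'-\theta).\tag{5}$$

The times $t,t',\theta$ lie in the window of the itinerary's commodity. By (2), each of the last two terms has absolute value at most $2\Lambda V$. Thus $|\operatorname{val}(e)|\le M$. The values of the items of an itinerary sum to its saving minus $g$. Consequently, $\sum_e\operatorname{val}(e)y_e\ge gY$.

*Rounding.* Consider a large bundle of mass $D$ and top $v$. For each side and each seaport other than $v$, make a chronological list of arriving items and another of departing items. There are at most $4n$ lists, each of mass at most $2D$.

Cut each list into consecutive blocks, closing a block as soon as its mass reaches $\sqrt D$. Since items have mass at most one, each block has mass at most $2\sqrt D$. Each list has at most $3\sqrt D$ blocks. Let

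$$\rho=n\sum\sqrt D\le nY/\sqrt{D_0},$$

where the sum is over large bundles. There are at most $12\rho$ blocks in all.

Maximize $\sum_e\operatorname{val}(e)z_e$ over vectors $z\ge0$ that put mass at most one on every resource and give each block the same mass as $y$. By Proposition 2, $y$ is feasible. Take an optimal vertex $z$, and let $f$ be its number of fractional coordinates.

The tight constraints, restricted to these coordinates, have rank $f$. The resource constraints have disjoint supports, and a tight one containing a fractional coordinate contains at least two. Hence $f\le12\rho+f/2$, so $f\le24\rho$. Keep the items with $z_e=1$. Their total value is at least $gY-24\rho M$.

*Reconnection.* Suppose that a list contains $f'$ fractional items. On each initial segment, the number of kept items differs from the $y$-mass by at most $2\sqrt D+f'$. For a given bundle, side and seaport, let $\beta$ be the sum of these bounds for the two lists. Each item belongs to at most two lists, so

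$$\sum\beta\le8\rho+2f\le56\rho.$$

Under $y$, cumulative departures never exceed cumulative arrivals, and their totals agree. Scan the kept items chronologically, taking arrivals first at ties. Link each departure to a preceding unlinked arrival whenever possible. At most $\beta$ departures and $2\beta$ arrivals remain unlinked.

The links divide the kept items into chains. No chain is closed, and each contains at most one turn. Indeed, time increases along service legs, and no link or item leads from the in side to the out side.

Call a chain *complete* if it starts and ends at the top $v$ of its bundle. It then contains exactly one turn. Follow the entry leg of that turn and the items after it, wait at $v$, and follow the items before it and the exit leg. This is an itinerary, since it reaches $v$ by time $\theta$ and leaves no earlier. By (5), its saving is $g$ plus the value of the chain.

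Every other chain has an unlinked end away from $v$, so there are at most $168\rho$ of them. The value of such a chain is the sum of its base values, minus waiting costs, plus two end terms from (5). It is therefore at most $2V+4\Lambda V=M$. The complete chains have total value at least

$$gY-192\rho M\ge gY/2.$$

Discard those of negative value. The others form the required selection, using each slot and commodity at most once. □

Put $H=\lceil\log_2(16D_0)\rceil$ and $\alpha=16h(H+1)$.

**Proposition 5** *A selection saving at least $\delta VX/\alpha$ can be found in polynomial time.*

*Proof* If the large bundles have mass at least $X/8$, apply Proposition 4. Otherwise, note from Proposition 2 that the bundles of order greater than $H$ that are not large have total mass at most

$$\sum_{i>H}D_0\,2^{1-i}X\le X/8.$$

By the first statement of Proposition 2, the bundles and remainders of order at most $H$ then have mass at least $X/4$. They occupy at most $h(H+1)$ levels. Apply Proposition 3 to the heaviest one. □

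## 5 An upper bound on the integrality gap

We first remove the restriction on the direct costs and then restore the volumes. Put

$$\lambda=\lceil\log_2(8n/\delta)\rceil,\qquad \alpha'=\lambda(1+2\alpha/\delta).$$

The *worth* of a route of commodity $k$ in a packing is its mass times $c_k$.

**Proposition 6** *Given a packing of total worth $C$, with arbitrary direct costs, we can find in polynomial time routes for distinct commodities that use each slot at most $B$ times and have total unit saving at least $C/\alpha'$.*

*Proof* Let class $j$ contain the commodities with $2^j\le c_k<2^{j+1}$. Keep only the classes in one residue modulo $\lambda$, chosen to have worth at least $C/\lambda$. Process them in decreasing order. For each class, delete the routes that use a slot taken by an earlier class. Apply Proposition 5 to what remains and convert the itineraries into routes.

Let $S$ be the total saving. By Proposition 5, the undeleted routes have worth at most $2\alpha S/\delta$. A chosen route of class $j$ uses fewer than $n$ slots. It causes deletions of worth at most $n2^{j+1-\lambda}\le\delta2^j/4$, which is no more than its own saving. Thus $C/\lambda\le2\alpha S/\delta+S$. □

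**Theorem 1** *Let $\delta,\Lambda,B$ be as in (2)–(4), and suppose that $B\max_kw_k\le\min_au_a$. Given a tree decomposition of width $\omega$ and a feasible solution $x$ of (1), a deterministic polynomial-time algorithm finds a feasible solution of IMR-S with savings at least*

$$\frac{Z_\delta(x)}{O\bigl(B\,\delta^{-1}\,\omega\,\log n\,\log^2(n(1+\Lambda)/\delta)\bigr)}.$$

*In particular, the gap in the throughput case is $O(\omega\log^3n)$ whenever $\max_kw_k\le\frac12\min_au_a$. If $G$ is acyclic or its underlying graph is a tree, the factor $\frac12$ can be omitted.*

*Proof* Keep the routes satisfying (3) and divide their masses by $4B$. For $j\ge0$, let $W_j=2^{-j}\max_kw_k$, and let volume class $j$ contain the commodities with $W_j/2<w_k\le W_j$. If $\mu_a^j$ is the mass of this class on service $a$, then

$$\sum_jW_j\mu_a^j\le\frac{u_a}{2B}.\tag{6}$$

For each class separately, divide service $a$ into $\lceil\mu_a^j\rceil$ slots. Fill them consecutively, splitting a route whenever a slot becomes full. This gives a packing of polynomial size. Apply Proposition 6 to it.

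The solution for class $j$ puts volume at most $BW_j\lceil\mu_a^j\rceil$ on $a$. This is at most $u_a$: use the hypothesis if $\mu_a^j\le1$, and (6) otherwise. The solutions for all classes $j\ge2$ are even feasible together, because

$$\sum_{j\ge2}BW_j(\mu_a^j+1)\le\frac{u_a}2+\frac{BW_0}2\le u_a.$$

We thus have three feasible solutions, one for class $0$, one for class $1$, and one for the remaining classes. In each, unserved commodities are trucked directly.

Since volumes within a class differ by a factor of at most two, the savings of these solutions sum to at least

$$\frac1{8B\alpha'}\sum_k\ \sum_{P\in\mathcal P_k\text{ satisfying (3)}}w_kc_kx_P\ \ge\ \frac{Z_\delta(x)}{8B\alpha'}.$$

The best one saves at least $Z_\delta(x)/(24B\alpha')$, as required. The last two claims follow by taking $\delta=1$ and $\Lambda=0$. □

When all $c_k$ are equal, Proposition 6 is unnecessary, and the throughput bound becomes $O(\omega\log^2n)$.

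## 6 Lower bounds

In this section, we show that the dependence on treewidth is unavoidable. We then examine the cost conditions and the logarithmic factors. All volumes equal one. Each commodity has free, instantaneous truck access to one entry and one exit seaport, and every service has $e_a=l_a$.

Fix an integer $u\ge1$. For a large integer $\Delta$, put $m=\Delta^{u+1}$ and $F=m^2\Delta^3$. For integers $1\le y\le m\Delta$, $1\le t\le m\Delta^2$ and $1\le s\le\Delta$, define a *line* of slope $s$ with points

$$(i,\ y+is,\ t+is^2),\qquad i=0,\dots,m.$$

There are $\Delta F$ lines and at most $4F$ points for each $i$. Each point lies on at most $\Delta$ lines. At each of its points, we give a line a colour from $\{1,\dots,\Delta\}$. A *group* consists of the lines having a given colour at a given point.

**Proposition 7** *For large $\Delta$, the colours can be chosen so that every group has at most $\sqrt\Delta$ lines, and every set of $8uF$ lines contains $u+1$ lines of one group.*

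*Proof* Choose all colours independently and uniformly. A given group has at least $j$ lines with probability at most $\binom\Delta j\Delta^{-j}\le1/j!$. The number of groups is polynomial in $\Delta$, so the first property holds with probability tending to one.

Fix a set of $8uF$ lines. At each point, arrange those passing through it in disjoint $(u+1)$-tuples, leaving at most $u$ over. For each $i$, this gives at least $4uF/(u+1)\ge2F$ tuples. The tuples are monochromatic independently, each with probability $\Delta^{-u}$. The probability that none is monochromatic is at most $e^{-2mF/\Delta^u}=e^{-2\Delta F}$. A union bound over at most $2^{\Delta F}$ sets completes the proof. □

We make each line a commodity and each group a service of capacity $u$. Suppose that each line has a route saving one, which uses the services of its groups and otherwise only its own services, and that it has no other profitable route. Mass $1/\sqrt\Delta$ on each such route is feasible, whereas $Z^*<8uF$. Hence

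$$Z/Z^*\ge\sqrt\Delta/(8u).\tag{7}$$

We use two facts about minors. A graph of treewidth $\omega$ has a square grid minor of side $\Omega(\omega^{\kappa})$, for an absolute constant $\kappa>0$ [6]. Every simple planar graph on $q$ vertices is a minor of a square grid of side $O(q)$ [19].

**Theorem 2** *For each integer $u\ge1$, there is a constant $\kappa_u>0$ with the following property. Every undirected graph of treewidth $\omega$ supports a throughput instance, with services running along its edges, unit volumes and capacities at least $u$, whose gap is $\Omega_u(\omega^{\kappa_u})$.*

*Proof* We first construct a planar instance. Project the lines onto their first two coordinates and draw them as straight segments. Place a seaport at each crossing with a nonintegral abscissa. Replace each projected point $(i,y)$ by two adjacent seaports $(i,y)^-$ and $(i,y)^+$. The first receives the segments from the left, and the second sends segments to the right. This gives a planar graph with $\Delta^{O(u)}$ vertices.

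The line with parameters $(y,t,s)$ has *nominal time* $t+\xi s^2$ at abscissa $\xi$. It has its own service on each piece of its segments between consecutive seaports. At crossings, its actual times equal its nominal times. At a point $(i,y',t')$ where it has colour $\chi$, it reaches $(i,y')^-$ at time $t'+2\chi\varepsilon$ and leaves $(i,y')^+$ at time $t'+(2\chi+1)\varepsilon$. The service of its group joins these two events.

Choose $\varepsilon>0$ so that $(2\Delta+1)\varepsilon$ is smaller than every positive difference between nominal event times. All capacities are $u$, all $c_k$ are one, and all other costs are zero. The commodity of a line enters at its first event and must reach its last seaport by its last event.

Consider any route for a line of slope $\sigma$. Along it, follow the quantity

$$\psi=t-2\sigma y+\sigma^2\xi,$$

where $(\xi,y)$ is the current position and $t$ is nominal time. Waiting cannot decrease $\psi$, and group services leave it unchanged. A service of slope $s$ increases it by $(s-\sigma)^2$ times the change in abscissa. By the duedate, the final value is at most the initial value.

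The route therefore uses only slope $\sigma$ and never waits in nominal time. It thus takes the services of its own line. At each point, only its own group service fits between its arrival and departure. This proves (7).

For large $\omega$, the given graph contains this planar graph as a minor, with $\Delta=\omega^{\Omega(1/u)}$. Place each service on an edge between the corresponding branch sets, and each entry or exit at any vertex of its branch set. Advance all arrivals and releases slightly, so that existing connections have positive slack and no new connection arises. Between consecutive event times, run $n$ successive rounds of short free services in both directions on a spanning tree of each branch set. Give these services capacity $\Delta F$.

Each branch set now acts as one seaport, and the feasible sequences of original services are unchanged. Hence (7) still holds. For bounded $\omega$, the claim is trivial. □

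Next, we show that Theorem 1 fails without a bound on the stocking rates, and also without a margin.

**Proposition 8** *For each fixed $u\ge1$, there are instances on acyclic networks whose underlying graph is a tree, with unit volumes, capacities $u$ and gap $n^{\Omega(1/u)}$. They can be chosen so that either (i) $Z_1(x)=Z$ for an optimal $x$, or (ii) stocking is free.*

*Proof* Take the directed path $0^-,0^+,\dots,m^-,m^+$, and attach to $m^+$ a private exit seaport for each line. Order the groups lexicographically by $(i,-y,t,\chi)$. Give them increasing even departure times in this order. The service of a group runs from $i^-$ to $i^+$ and takes one time unit.

Each line has its own service from the arrival of each of its groups to the departure of its next group. Its final service leaves at the arrival of its last group and reaches its exit seaport at its duedate. It enters at $0^-$ when its first group departs.

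For (i), put $p_i=c_k=1$ and make transportation free. A profitable route cannot wait, so it has cost zero. It moves along lines from its commodity's first point to its last point. The quantity $\psi$ shows that it follows its own line, and hence uses its own groups.

For (ii), let a line service of slope $s$ between two groups cost $s^2$, and put $c_k=m\sigma^2+1$ for a line of slope $\sigma$. All other costs are zero. Waiting leads to a later group in the order, so it cannot increase $y$. The slopes $s_1,\dots,s_m$ of a profitable route therefore satisfy $\sum s_i\ge m\sigma$ and $\sum s_i^2\le m\sigma^2$. Hence all equal $\sigma$. It follows that waiting never changes $y$, and so cannot decrease $t$. As the last point is fixed, waiting never changes $t$ either. Again, the route follows its own line and groups.

In both cases, (7) holds with $n=\Delta^{O(u)}$. □

Finally, the logarithmic factors in Theorem 1 cannot all be removed.

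**Proposition 9** *There are throughput instances on acyclic networks of treewidth at most four, with unit volumes and capacities, whose gap is $\Omega(\log n/\log\log n)$.*

*Proof* Let $L\ge2$. For $j=1,\dots,L$, create $L^{L-j}$ commodities of *rank* $j$, each with $c_k=L^{j-L}$. Each rank can save one in total. Number the commodities $1,\dots,J$, with higher ranks first.

The network has a sequence of trunk seaports $z$, with reference times $T_z$ spaced $10J$ apart. *Lane $i$* at $z$ is the time $T_z+4i$. Commodities of rank one enter at the first trunk seaport in their own lanes. Every commodity $k$ must reach the last trunk seaport no later than lane $k$.

Each commodity $k$ of rank $j\ge2$ owns a *stage* between two consecutive trunk seaports $z,z'$. Stages are arranged by increasing rank and, within a rank, by increasing number. Let $z_j^*$ be the trunk seaport at which the stages of rank $j$ end, and let $i_0,\dots,J$ be the numbers of the commodities of lower rank. For each such $i$, the stage has new seaports $v_i,v_i'$ and the following services:

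- from lane $i$ at $z$ to $v_i$, arriving at time $T_z+4i+1$;
- from $v_i$ to $v_i'$, leaving at that time and taking one unit;
- from $v_i'$ to lane $i$ at $z'$, leaving at time $T_z+4i+2$;
- for $i<J$, from $v_i'$ to $v_{i+1}$, leaving at the same time and taking three units.

A further service, the *express* of $k$, leaves $v_J'$ at time $T_z+4J+2$ and reaches $z_j^*$ in lane $k$. Commodity $k$ enters at $v_{i_0}$ at time $T_z+4i_0+1$.

The network is acyclic. The bags formed by $z,z',z_j^*$ and two consecutive vertices of $v_{i_0},v_{i_0}',\dots,v_J,v_J'$ give a path decomposition of width four.

Let each commodity traverse its stage and express, if it has them, and then stay in its own lane. No service is used more than twice, so $Z\ge L/2$.

In an integer solution, call a routed commodity *irregular* if it uses an express of higher rank, and *regular* otherwise. There are at most $2L^{L-j-1}$ expresses of rank above $j$. The irregular commodities thus save at most $2/L$ in each rank, and at most two in total.

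Only an express can decrease the lane index. A regular commodity $k$ of rank at least two starts at index $i_0>k$. Among the expresses of its rank that it can reach, only its own meets its duedate. It therefore uses every service $v_iv_i'$ of its stage. A regular commodity of lower rank must cross that stage and use one of these services. Hence all regular commodities have the same rank, and $Z^*\le3$. Since $n=L^{O(L)}$, the claim follows. □

## 7 Conclusion

We have shown that, in the throughput case with volumes at most half of the smallest capacity, the worst gap of the time-space relaxation over all timetables lies between $\omega^{\Omega(1)}$ and $O(\omega\log^3n)$. The upper bound extends to transportation and stocking costs under the conditions of Theorem 1. These are worst-case statements, and we have not tried to optimize the constants.

Several questions remain. We do not know whether a polylogarithmic bound holds for all networks of bounded treewidth when one commodity may fill a service. Our proof covers this case only without directed cycles of length at least three. The correct exponent of $\omega$ is also open. Finally, it would be interesting to decide whether the throughput gap is constant on a line of seaports with an arbitrary timetable.
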